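# Storage Allocations for Optimal Delay Beyond Poisson Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data object is coded and stored on $n$ mobile nodes under a total budget $T$, and a collector recovers it once the nodes it has met hold one unit of data. For Poisson contacts, Leong, Dimakis, and Ho conjectured that a symmetric allocation always minimizes the expected recovery delay. We optimize over all allocations when the first-contact times are i.i.d. with a general density $g$. Under mild regularity assumptions, large budgets with a fixed fractional part are governed by $\beta=-g'(0)/g(0)^2$, which equals 1 for Poisson contacts. If $\beta<2$ or $n/T$ is bounded, some optimal allocation gives each nonempty node one or two equal packets, whose size minimizes an explicit function. Poisson contacts are the critical case for these budgets: a symmetric optimum exists for every $n$ if $\beta<1$, and fails to exist for suitable $n$ and $T$ if $\beta>1$. We also solve several cases with small budgets under monotonicity assumptions on the contact distribution. Finally, for each $T>1$ we construct distributions for which symmetric allocations lose a factor approaching $(1-1/T)^{1-\lceil T\rceil}$ in all large networks.

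## I. Introduction

Suppose that a data object of unit size is encoded and placed on $n$ mobile nodes. Node $i$ receives an amount $x_i\ge0$, where $\sum_i x_i\le T$. A data collector first meets node $i$ at time $W_i$ and reads everything stored there. With a suitable code, the recovery delay is
$$D=\min\Big\{t:\sum_{i:\,W_i\le t}x_i\ge1\Big\}.$$
An allocation is *optimal* if it minimizes the **expected recovery delay** $\mathbb E[D]$. It is *symmetric* if its nonzero shares are equal.

Leong, Dimakis, and Ho [1] studied this problem for i.i.d. exponential $W_i$. They determined the best symmetric allocation, which uses no coding when the fractional part of $T$ is below $1/2$. They also conjectured that no other allocation does better.

Measured contact processes are often far from Poisson [3], and the taxi traces in [1] show long quiet periods at night. We therefore ask how far these conclusions extend when the $W_i$ remain i.i.d. but have another distribution.

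### A. Our Contribution

We first consider large budgets with a fixed fractional part. The contact density $g$ is assumed to be positive and differentiable at zero, and some positive moment is assumed finite. Put $\beta=-g'(0)/g(0)^2$. When $\beta<2$, or when $n/T$ is bounded, we show that an exactly optimal allocation is obtained by spreading $\lfloor kT\rfloor$ packets of size $1/k$ as evenly as possible. The integer $k$ minimizes an explicit function.

Two thresholds follow for these budgets. A symmetric optimum exists for every $n$ when $\beta<1$, but not in general when $\beta>1$. The conjecture of [1] thus lies on the boundary of the range where it can hold. The second threshold determines, for each nonzero fractional part, the value of $\beta$ above which coding helps.

We then give exact solutions that do not need a large budget. Replication is optimal for all $n$ and $T$ if the density is nondecreasing on its support. If the hazard rate is nonincreasing, then $(1,\frac12,\dots,\frac12)$ is optimal for $n=2a$ and $a+\frac12\le T<a+1$, where $a$ is an integer. As a consequence, an arbitrarily small random variation of the Poisson rates across nodes, unknown to the source, already invalidates the conjecture on four nodes.

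Lastly, we show that contact distributions with long quiet periods can make symmetric allocations worse by a substantial factor, however large the network is. We do not settle the Poisson conjecture for all $n$ and $T$.

### B. Other Related Work

Nonsymmetric optima are known for the different objective of recovery probability [2]. The effect of the service-time distribution on the choice between replication and coding is studied in [4]–[6], for pieces of equal size.

The recovery sets of our two-level allocations are the families that Alon and Frankl [7] and Frankl and Kupavskii [8] use in problems on disjoint sets. Lemma 1(a) is a bound on the "binomial norm" of such families. We recall it as a result of Frankl, and include a proof without claiming novelty. The proofs of Theorems 4 and 5 use two standard ideas from reliability theory [9], the new-better-than-used inequality and the monotonicity of normalized spacings. Increasing odds rates are studied in [10]. The allocation in Theorem 6 is modeled on the familiar extremal examples for the small-deviation problems of Samuels and Feige.

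Section II states the results and Section III illustrates them. All proofs are in the appendix.

## II. Theoretical Analysis

The following notation is used throughout:

- $T=a+f$ is the budget, with $a=\lfloor T\rfloor$ and $1\le T\le n$.
- $\{y\}$ is the fractional part of $y$, and $y^+=\max(y,0)$.
- $F$ is the c.d.f. of $W_i$, with $\bar F=1-F$ and $Q=F^{-1}$.
- $g$ is the density of $W_i$. It is positive and continuous on an interval $[0,t_{\max})$, where $t_{\max}\le\infty$, and zero elsewhere.

A *recovery set* is a set of nodes holding at least one unit. *Replication* stores the whole object on $a$ nodes.

For $1\le k\le\lceil n/T\rceil$, put
$$N_k=\lfloor kT\rfloor,\qquad h_k=(N_k-n)^+ ,$$
and define the *packet allocation*
$$\mathbf y(n,T,k)=\Big(\underbrace{\tfrac2k,\dots,\tfrac2k}_{h_k},\ \underbrace{\tfrac1k,\dots,\tfrac1k}_{N_k-2h_k},\ 0,\dots,0\Big).$$
It is symmetric exactly when $h_k=0$. This holds for every $k$ in the range except possibly the last. The case $k=1$ is replication.

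### A. Optimal Allocations for Large Budgets

Call $F$ *regular* if $g$ has a right derivative at 0 and $\mathbb E[W_i^\epsilon]<\infty$ for some $\epsilon>0$. For such $F$, set
$$\lambda=g(0),\qquad \beta=-\frac{g'(0)}{g(0)^2},\qquad 
\Gamma(k)=\frac{\{kT\}-1+\beta/2}{k}+\frac{h_k}{k^2}.$$
Minimizers of $\Gamma$ are taken over $1\le k\le\lceil n/T\rceil$.

**Theorem 1.** *Fix a regular $F$ with $\beta<2$, and fix $f\in[0,1)$. For all sufficiently large $a$ and all $n\ge T$:*

1. *$\mathbf y(n,T,k)$ is optimal among all allocations for some minimizer $k$ of $\Gamma$.*
2. *If every minimizer has $h_k>0$, then no symmetric allocation is optimal.*
3. *Uniformly in $n$ as $a\to\infty$, the optimal expected delay is*
$$\frac1\lambda\left(\frac1T+\frac{\beta/2+\min_k\Gamma(k)+o(1)}{T^2}\right).$$

*If $\beta\ge2$, the same statements hold for $T\le n\le CT$, where $C$ is any fixed constant.*

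The term $\{kT\}/k$ in $\Gamma$ is the unused budget. The term $h_k/k^2$ is the price of placing two packets on one node. A nonsymmetric allocation wins when this price is lower than that of changing the packet size.

### B. Thresholds for Symmetry and for Coding

**Theorem 2.** *Fix a regular $F$ and $f\in[0,1)$, and let $a$ be sufficiently large.*

*(a) If $\beta<1$, a symmetric allocation is optimal for every $n\ge T$. For $0<\beta<1$, one may take $\mathbf y(n,T,k)$ with*
$$k=\min\left(\Big\lfloor\frac1{1-f}\Big\rfloor,\ \Big\lfloor\frac{n+1}{a+1}\Big\rfloor\right).$$

*(b) If $f\ge1-1/k$ and $\beta>2-2/k$ for an integer $k\ge2$, then no symmetric allocation is optimal for $n=k(a+1)-2$. In particular, this happens for $n=2a$ whenever $\beta>1$ and $f\ge1/2$.*

At $\beta=1$, the proof shows that a nonsymmetric allocation can minimize $\Gamma$ only when $n=2a$, where it ties with replication. Theorems 4(b) and 5(b) break this tie for monotone hazard rates. For exponential contact times the tie is exact.

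**Theorem 3.** *Fix a regular $F$, an integer $q\ge1$, and $f\in[\frac1{q+1},\frac1q)$. Let $a$ be sufficiently large. If $\beta<2-2/q$, replication is optimal for every $n\ge T$. If $\beta>2-2/q$, it is suboptimal for every $n\ge(q+1)T$.*

### C. Exact Solutions for Budgets of Any Size

Let $\alpha(p)$ be the probability that a random set, containing each node independently with probability $p$, is not a recovery set. For $b=0,1,2$, define
$$J_b=\int_0^1\frac{\alpha(p)}{(1-p)^b}\,dp,\qquad \rho_b(t)=\frac{g(t)}{\bar F(t)^b}\quad(0\le t<t_{\max}).$$
The functions $\rho_0,\rho_1,\rho_2$ are the density, the hazard rate, and the odds rate. The number $J_b$ is the expected delay when $\rho_b\equiv1$.

**Lemma 1.** *Every allocation of budget $T$ satisfies (a) $J_0\ge1/(a+1)$; (b) $J_1\ge1/a$ if $n\le2a$; and (c) $J_2\ge1/(T-1)$ if $T>1$.*

Each of these bounds yields an exact solution for two classes of distributions.

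**Theorem 4.** *Replication is optimal in each of the following cases:*

- *(a) the density $\rho_0$ is nondecreasing;*
- *(b) the hazard rate $\rho_1$ is nondecreasing and $n\le2a$;*
- *(c) the odds rate $\rho_2$ is nondecreasing and $T$ is an integer.*

**Theorem 5.** *The allocation $\mathbf y(n,T,k)$ is optimal in each of the following cases:*

- *(a) $\rho_0$ is nonincreasing and $n=\lfloor kT\rfloor=k(a+1)-1$;*
- *(b) $\rho_1$ is nonincreasing, $k=2$, $n=2a$, and $f\ge1/2$;*
- *(c) $\rho_2$ is nonincreasing, $T>1$, and $n=kT$.*

*In case (b), if $a\ge2$, $F$ is not exponential, and the optimal expected delay is finite, then no symmetric allocation is optimal.*

### D. The Cost of Symmetry in Large Networks

The counterexamples so far arise from a shortage of nodes. The next one persists as $n\to\infty$.

**Theorem 6.** *Let $T>1$ and $R<(1-1/T)^{1-\lceil T\rceil}$. There is a regular $F$, with any prescribed value of $\beta$, for which every symmetric allocation has expected delay more than $R$ times the optimum, for all sufficiently large $n$.*

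*For $1<T<3/2$ this factor is best possible: for every regular $F$, the ratio of the best symmetric delay to the optimum has upper limit at most $T/(T-1)$ as $n\to\infty$.*

The factor tends to $e$ as $T\to\infty$ and is unbounded as $T\downarrow1$. It follows that "sufficiently large" in Theorems 1 and 2 cannot depend on $\beta$ and $f$ alone.

## III. Examples

### A. Contact Models

| Model | $\bar F(t)$ | $\beta$ |
|---|---|---|
| Periodic contacts with random phase | $(1-t)^+$ | $0$ |
| Poisson contacts | $e^{-t}$ | $1$ |
| Pareto first-contact times | $(1+t)^{-\nu}$ | $1+1/\nu$ |
| Poisson contacts with i.i.d. unknown rates $\Lambda$ | $\mathbb E[e^{-\Lambda t}]$ | $\mathbb E[\Lambda^2]/\mathbb E[\Lambda]^2$ |

In the last row we take $\Lambda$ to be nonconstant and bounded away from 0 and $\infty$. The last two models have strictly decreasing hazard rates, so Theorem 5(b) applies to them. In the first model, coding never helps, by Theorem 4(a).

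### B. A Network of Four Nodes

Let $n=4$, $T=5/2$, and $\bar F(t)=(1+t)^{-2}$, so that $\int_0^\infty\bar F^j\,dt=1/(2j-1)$. Dividing the budget equally among $1,2,3,4$ nodes gives expected delays $1,\ 1/3,\ 3/5,\ 13/35$, respectively. The optimal allocation $(1,\frac12,\frac12,\frac12)$ gives
$$\int_0^\infty(3\bar F^3-2\bar F^4)\,dt=\frac{11}{35}<\frac13 .$$

### C. Dependence of the Code on the Contact Distribution

Let $f=3/8$ and $n\ge8T$, with $a$ large. The minimizer in Theorem 1 is $k=1$ for $\beta<1$, $k=3$ for $1<\beta<8/5$, and $k=8$ for $8/5<\beta<2$.

## IV. Conclusion

For large budgets with a fixed fractional part, Poisson contacts separate the regular distributions that always admit a symmetric optimum from those that do not. Equal packets remain optimal beyond this boundary, at least for $\beta<2$, provided that a node may hold two of them.

Our proof gives no explicit bound on the budget required, and it is not uniform in $f$. The case of $\beta\ge2$ with unbounded $n/T$ also remains open. It is natural to ask whether a nondecreasing hazard rate guarantees a symmetric optimum for all $n$ and $T$, which would include the conjecture of [1].

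## Appendix: Proofs of Theorems

Write $W_i=Q(U_i)$ with independent uniform $U_i$. Define
$$S_p=\sum_{i:\,U_i\le p}x_i,\qquad L=\min\{p:S_p\ge1\},\qquad V=S_L-1 .$$
Thus $V$ is the excess data collected, $D=Q(L)$, and $\alpha(p)=\mathbb P[L>p]$.

An optimum exists because there are finitely many families of recovery sets. Call an allocation *normalized* if $x_i\le1$ for all $i$ and $\sum_i x_i=T$. Truncating the shares at 1 and then increasing them normalizes any allocation without increasing $D$. Lower bounds therefore need only be proved for normalized allocations.

### Proof of Lemma 1

(a) For a family $\mathcal F$ of subsets of an $n$-set, let $\alpha_j$ be the fraction of $j$-sets outside $\mathcal F$, and put $\|\mathcal F\|=\sum_{j=0}^n\alpha_j$. We claim that if $\sum_{l=1}^s\|\mathcal F_l\|<n+1$, then there are pairwise disjoint sets $A_l\in\mathcal F_l$.

This is trivial if every family contains $\emptyset$. Otherwise, say $\emptyset\notin\mathcal F_1$, which forces $n\ge1$. Remove a uniformly random point $i$. Replace $\mathcal F_1$ by $\{A\setminus\{i\}:i\in A\in\mathcal F_1\}$, and each other family by its members avoiding $i$. In expectation, $\|\mathcal F_1\|$ falls by 1 and the other terms do not increase. For some $i$ the new sum is therefore below $n$, and the claim follows by induction.

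For the family of recovery sets, $J_0=\|\mathcal F\|/(n+1)$. Hence $J_0\ge1/s$ whenever the total stored is below the integer $s$. Take $s=a+1$.

(b) If no node holds a full unit, then $J_1\ge\frac1n+\frac1{n-1}>\frac1a$. Otherwise $\alpha(p)=(1-p)\tilde\alpha(p)$, where $\tilde\alpha$ belongs to the remaining nodes. These hold less than $a$ in total, so $J_1=\int_0^1\tilde\alpha\ge1/a$.

(c) Put $B_b(p)=\int_0^p\alpha(u)(1-u)^{-b}du$. The process $(T-S_p)/(1-p)$ is a martingale, bounded on compact subintervals of $[0,1)$. Stop it at $\min(L,p)$, and note that $\mathbb E[1/(1-\min(L,p))]=1+B_2(p)$. Its numerator is then $T-1-V$ if $L\le p$, and at most $T$ otherwise. This gives
$$(T-1)B_2(p)+\frac{\alpha(p)}{1-p}\ \ge\ 1+\mathbb E[V;\,L\le p].\tag{1}$$
If $J_2<\infty$, the polynomial $\alpha$ vanishes to order at least two at 1. So for $T>1$, letting $p\to1$ gives
$$(T-1)J_2\ge1+\mathbb E[V].\tag{2}$$
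This is also true when $J_2=\infty$. ∎

### Proof of Theorem 1

Rescale time so that $\lambda=1$, and put $c=\beta/2$. Regularity gives $Q(p)=p+cp^2+o(p^2)$ near 0, and $Q(p)=O((1-p)^{-1/\epsilon})$.

Consider an allocation with shares at most 1 and total $T'=T+O(1)$. For $0<\theta\le1$, the Markov and Jensen inequalities give
$$\alpha(p)\le\theta^{-1}\mathbb E[\theta^{S_p}]\le\theta^{-1}(1-p+p\theta)^{T'}.$$
Take $\theta=(1-p)/2$. Since $(1-p)(1+p/2)^2\le1$, we obtain
$$\mathbb P[L>p]\le2(1-p)^{T'/2-1}.\tag{3}$$
In particular, $TL$ has uniformly bounded moments of every order. With $p_0=T^{-3/4}$, we also have $\mathbb E[Q(L);L>p_0]=o(T^{-2})$. Since $J_2=\mathbb E[L/(1-L)]$, it follows that, uniformly over these allocations,
$$\mathbb E[D]=\mathbb E[L]+c\,\mathbb E[L^2]+o(T^{-2})=J_2+(c-1)\mathbb E[L^2]+o(T^{-2}).\tag{4}$$

We need two lemmas. The first evaluates allocations made of equal packets.

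**Lemma 2.** *Fix $k$. Let $r_i\in\{0,\dots,k\}$ have sum $N=kT+O(1)$, with $O(1)$ entries exceeding 1. Then the allocation $\mathbf r/k$ satisfies*
$$\mathbb E[D]=\frac1T+\frac{c+\gamma(\mathbf r)+o(1)}{T^2},\qquad \gamma(\mathbf r)=\frac{kT-N-1+c}{k}+\frac1{k^2}\sum_i\binom{r_i}2 .$$

*Proof.* Let $m$ be the number of nonempty nodes, and let $K$ be the number of them contacted up to recovery. The order of the contacts is independent of the order statistics of the $U_i$. Hence
$$\mathbb E[L]=\frac{\mathbb E[K]}{m+1},\qquad \mathbb E[L^2]=\frac{\mathbb E[K(K+1)]}{(m+1)(m+2)}=\frac{1+1/k+o(1)}{T^2}.$$

Except with probability $O(T^{-2})$, at most one of the first $k$ nonempty nodes holds several packets. If it holds $r$ packets and comes in position $j$, then $k-K=\min(k-j,r-1)$. The sum of this over $j\le k$ is $k(r-1)-\binom r2$. Therefore
$$\mathbb E[K]=k-\frac{k(N-m)-\sum_i\binom{r_i}2}{m}+O(T^{-2}).$$
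Since $\frac k{m+1}=\frac1T+\frac{kT-m-1}{kT^2}+O(T^{-3})$, substitution in (4) completes the proof. ∎

For a packet allocation, $\gamma(\mathbf r)=\Gamma(k)$. The second lemma describes the allocations that collect little excess data.

**Lemma 3.** *Consider a sequence of normalized allocations with $T\to\infty$ and $\mathbb E[V]=O(1/T)$. Along a subsequence, one of the following holds.*

*(i) $\sum_i x_i^2=o(T)$.*

*(ii) There are a fixed integer $k$, a fixed $\eta>0$, and integers $r_i\in\{0,\dots,k\}$, only $O(1)$ of which exceed 1, such that $u_i=kx_i$ satisfies*
$$u_i\le r_i+1-\eta,\qquad \sum_i(u_i-r_i)^+=O(1),\qquad \sum_i(r_i-u_i)^+=o(1).\tag{5}$$

*Proof.* In this proof we measure time so that node $i$ arrives at $TU_i$.

We repeatedly use the following observation. Let $G$ be a set of $O(T)$ nodes. Prescribe a fixed number of arrivals in fixed disjoint subintervals of $[0,t]$, each from a subset of $G$ of size $\Omega(T)$. The probability that these are exactly the arrivals from $G$ by time $t$ is bounded away from zero, because $(1-t/T)^{|G|}$ is. If one of the subsets is replaced by a single node, the probability is $\Omega(1/T)$. These events are independent of the nodes outside $G$.

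*Step 1: almost all of the budget is in shares of one size.* Pass to a subsequence on which the probability measures $T^{-1}\sum_i x_i\delta_{x_i}$ converge weakly to a measure $\mu$ on $[0,1]$. If $\mu=\delta_0$, then (i) holds. Assume otherwise.

No list $w_1,\dots,w_m$ of positive points of the support of $\mu$ can satisfy
$$w_1+\dots+w_{m-1}<1<w_1+\dots+w_m.\tag{6}$$
Indeed, for small fixed $\varepsilon$ there are $\Theta(T)$ nodes with shares within $\varepsilon$ of each $w_j$. Prescribe one arrival for each $j$, in order, and no others from these classes, by time $\varepsilon/2$. By Markov's inequality, all remaining nodes supply at most $\varepsilon$ by then with probability at least $1/2$. On this event (6) keeps $V$ bounded away from zero, contradicting $\mathbb E[V]\to0$.

Let $v$ be the largest point of the support, and let $k=\lceil1/v\rceil$. The list of $k$ copies of $v$ shows that $v=1/k$. The list of $k-1$ copies of $v$, followed by $w$ and $v$, excludes any support point $w\in(0,v)$. So $\mu=\omega\delta_0+(1-\omega)\delta_v$ with $\omega<1$.

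Suppose that $\omega>0$. By Chebyshev's inequality, the nodes with $x_i\le v/2$ supply $\omega t+o(1)$ by time $t$, in probability. Among the other nodes, prescribe exactly $k$ arrivals by time $v/2$, all after time $v/4$ and all with shares within $\varepsilon$ of $v$. For small $\varepsilon$, with conditional probability tending to one, recovery occurs at the last of these arrivals and $V\ge\omega v/8$. This is again a contradiction. Hence $\mu=\delta_{1/k}$.

*Step 2: the total deviation from this size is bounded.* Work with $u_i=kx_i$, so that recovery requires a total of $k$. Put
$$\sigma=\frac1T\Big(1+\sum_i\min(u_i,|u_i-1|)\Big).$$
Step 1 gives $\sigma\to0$.

Call a node *large* if $u_i>1/2$ and *small* otherwise. Let $G$ be the set of large nodes, and let $z$ be the total held by the small nodes. Then $|G|=kT+o(T)$, $|G|\le2kT$, and $z\le\sigma T$. Moreover, for any $y>0$, at most $T/y$ large nodes have $|u_i-1|>y\sigma$.

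For each fixed $\theta\in(0,1)$, we claim that
$$\#\{i\in G:u_i<1-\theta\sigma\}=o(T).\tag{7}$$
If not, then along a subsequence $\Omega(T)$ nodes satisfy $1-\sqrt\sigma\le u_i<1-\theta\sigma$. Prescribe exactly $k+1$ large arrivals by time $\theta/2$, all of this kind. With probability at least $1/2$, the small nodes supply at most $\theta\sigma$ by then. Recovery then occurs at the last large arrival, with $kV\ge1/2$. This contradiction proves (7).

Consequently, the set $M=\{i:1-\theta\sigma\le u_i\le1+2\sigma\}$ eventually has at least $T/3$ members. Let $Y_t$ be the amount supplied by the small nodes by time $t$. Then $\mathbb E[Y_3]\le3\sigma$.

For $i\in G$, let $E_i$ be the event that $Y_3\le6\sigma$ and that the large arrivals by time 3 are exactly:

- $k-1$ nodes of $M$ during $[0,1]$;
- node $i$ during $(1,2]$;
- one node of $M$ during $(2,3]$.

These events are disjoint, and each has probability $\Omega(1/T)$, uniformly in $i$.

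On $E_i$, recovery does not occur before node $i$ arrives, so $kV\ge u_i-1-k\theta\sigma$. If moreover $u_i<1-(2k+6)\sigma$, then recovery occurs at the last large arrival, and $kV\ge1/3$. Since $\mathbb E[V]=O(1/T)$, summing over $i$ gives
$$\sum_{i\in G}(u_i-1)^+\le O(1)+2k^2\theta\sigma T,\tag{8}$$
$$\#\{i\in G:u_i<1-(2k+6)\sigma\}=O(1).\tag{9}$$

Next, prescribe exactly $k$ large arrivals by time 3, all from $M$ and all after time 1. If $Y_3\le3/4$, recovery does not occur before the last of them, so $kV\ge Y_1-k\theta\sigma$. Small nodes hold at most $1/2$ each, and therefore
$$\mathbb E[Y_1;\,Y_3\le\tfrac34]\ge\sum_{i\notin G}\frac{u_i}T\,\mathbb P[Y_3\le\tfrac14]\ge\frac z{2T}.$$
Hence
$$z\le O(1)+2k\theta\sigma T.\tag{10}$$

By (7), the large nodes not counted in (9) satisfy
$$\sum(1-u_i)^+\le2k\theta\sigma T+o(\sigma T).\tag{11}$$
Combining (8)–(11) gives
$$\sigma T\le O(1)+(2k^2+4k)\theta\sigma T+o(\sigma T).$$
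The choice $\theta=1/(12k^2)$ now shows that $\sigma T=O(1)$.

*Step 3: rounding.* Call a large node *exceptional* if it is counted in (9) or has $u_i>3/2$. There are $O(1)$ exceptional nodes. Pass to a subsequence on which their number is constant and, after relabeling, their values $u_i$ converge.

Set $r_i=\lfloor\lim u_i\rfloor$ for exceptional nodes, $r_i=1$ for the other large nodes, and $r_i=0$ for small nodes. The first two statements in (5) are immediate. For the third, the exceptional nodes contribute $o(1)$. The other nodes contribute $o(1)$ as well, because (11) holds for every $\theta$ and $\sigma T=O(1)$. ∎

We can now prove the theorem. It suffices to show that every sequence of admissible pairs $(a,n)$ with $a\to\infty$ has a subsequence on which the conclusions hold. Let $\mathbf x$ be any normalized optimal allocation for each pair, and let $k^*$ minimize $\Gamma$.

*An upper bound.* We may assume that $n/T$ is bounded, or that $n/T\to\infty$ and $c<1$. In the first case $k^*$ is bounded. In the second case, choose a fixed $k_0\ge1$ with $\{k_0f\}<1-c$. Eventually $h_{k_0}=0$, and $\Gamma(k_0)$ is a negative constant. Since $\Gamma(k)\ge(c-1)/k$, the minimizer $k^*$ is again bounded.

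In both cases $h_{k^*}$ is bounded, because $\Gamma(k^*)\le\Gamma(1)$. We may thus take $k^*$ and $h_{k^*}$ to be constant. Lemma 2 and the optimality of $\mathbf x$ give
$$\mathbb E[D]\le\frac1T+\frac{c+\Gamma(k^*)+o(1)}{T^2}.\tag{12}$$
By (2) and (4), it follows that $\mathbb E[V]=O(1/T)$. So Lemma 3 applies.

*Alternative (i) is impossible.* Under (i), the bound $\sum_i x_i^2\ge T^2/n$ forces $n/T\to\infty$, so $\Gamma(k^*)<0$. Also $S_{t/T}\to t$ in probability, so $TL\to1$ in probability. By (3), $T^2\mathbb E[L^2]\to1$. Now (2) and (4) give $\mathbb E[D]\ge1/T+(c+o(1))/T^2$, contradicting (12).

*Comparison with the rounded allocation.* Take $k$ and $\mathbf r$ from alternative (ii), and put $N=\sum_i r_i$. By (5), $kT-O(1)\le N\le kT+o(1)$. Since $\{kT\}=\{kf\}$ is constant, we eventually have $N\le N_k$. Also $n\ge kT-O(1)$, so $k\le\lceil n/T\rceil$.

Let $L'$ be the counterpart of $L$ for $\mathbf r/k$, using the same $U_i$. Put $e_i=(u_i-r_i)^+$. If $L<L'\le p_0$, then the $e_i$ with $U_i\le p_0$ sum to at least 1. As $e_i\le1-\eta$, their pairwise products then satisfy $\sum_{i\ne j}e_ie_j\ge\eta$. This last sum has expectation $O(p_0^2)$. Therefore
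$$\mathbb E[Q(L')]-\mathbb E[Q(L)]\le Q(p_0)\,O(p_0^2)+\mathbb E[Q(L');L'>p_0]=o(T^{-2}).$$
Lemma 2 and (12) now give $\gamma(\mathbf r)\le\Gamma(k^*)+o(1)$.

*Identification of the rounded allocation.* We have
$$\sum_i\binom{r_i}2\ \ge\ \sum_i(r_i-1)^+\ \ge\ (N-n)^+\ \ge\ h_k-(N_k-N).\tag{13}$$
It follows that
$$\gamma(\mathbf r)-\Gamma(k)=\frac{N_k-N}k+\frac{\sum_i\binom{r_i}2-h_k}{k^2}\ge(N_k-N)\Big(\frac1k-\frac1{k^2}\Big)\ge0 .$$
The quantity $\gamma(\mathbf r)$ takes only finitely many values along the sequence. So eventually $\gamma(\mathbf r)=\Gamma(k)=\Gamma(k^*)$.

For $k\ge2$, this forces $N=N_k$ and equality throughout (13). Hence no $r_i$ exceeds 2, and exactly $h_k$ of them equal 2. For $k=1$, we have $r_i\le1$ and $h_1=0$, so again $N=N_k$. In either case $\mathbf r/k$ is a permutation of $\mathbf y(n,T,k)$.

*Exact optimality.* Suppose that some recovery set $A$ of $\mathbf x$ is not a recovery set of $\mathbf r/k$. Then $\sum_{i\notin A}r_i\ge N_k-k+1$, and (5) gives
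$$kT=\sum_{i\in A}u_i+\sum_{i\notin A}u_i\ \ge\ k+(N_k-k+1)-o(1).$$
This is impossible for large $a$, since $kT-N_k=\{kf\}<1$ is fixed. Thus $L'\le L$ always, and $\mathbf y(n,T,k)$ is optimal. This proves statement 1, and Lemma 2 gives statement 3.

For statement 2, suppose that along the sequence a symmetric allocation on $m$ nodes is optimal. If $m<T$, then replication is also optimal. By Lemma 2 and statement 3, $k=1$ is then a minimizer, and $h_1=0$. If $m\ge T$, apply the argument above to the normalized allocation with $m$ shares $T/m$. By (5), its equal shares cannot round to both 1 and 2. The resulting minimizer therefore has $h_k=0$. ∎

### Proof of Theorem 2

Put $c=\beta/2$, $\delta=1-f$, $\ell=\lfloor1/\delta\rfloor$, and $v_k=\lceil k\delta\rceil$. Then $N_k=k(a+1)-v_k$, and
$$\Gamma(k)+\delta=\frac{v_k-1+c}{k}+\frac{h_k}{k^2}.\tag{14}$$
Here $v_k=1$ exactly when $k\le\ell$.

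(a) If $c\le0$, every $k$ with $h_k>0$ has $\Gamma(k)>\Gamma(1)$, so Theorem 1 gives a symmetric optimum.

Now let $0<c<1/2$, and let $k_1$ be the value in the statement. At $k_1$, the value of (14) is $c/k_1$. We compare it with every other admissible $k$.

- If $k<k_1$, the value is $c/k>c/k_1$.
- If $k_1<k\le\ell$, then $h_k\ge1$ and $h_{k-1}=0$, so $k=k_1+1$. The value is at least $c/k+1/k^2$. This exceeds $c/(k-1)$ because $c<(k-1)/k$.
- If $k>\ell$, then $h_\ell=0$, so $k_1=\ell$. With $v=v_k\ge2$, we have $k\le v/\delta<v(\ell+1)$. The value is thus at least $(v-1+c)/(v(\ell+1)-1)$. This exceeds $c/\ell$ because $(v-1)(\ell-c(\ell+1))>0$.

So $k_1$ is the unique minimizer, and Theorem 1 applies. At $c=1/2$ the same comparisons hold weakly. Equality with $h_k>0$ then requires $k=2\le\ell$ and $h_2=1$, which means $n=2a$.

(b) The admissible values are $1,\dots,k$, all at most $\ell$, and $h_k=1$. By (14), $k$ is the unique minimizer if $c/k+1/k^2<c/(k-1)$. This is the condition $\beta>2-2/k$. Since $n/T$ is bounded, statement 2 of Theorem 1 applies. ∎

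### Proof of Theorem 3

With $c=\beta/2$, we have
$$k\big(\Gamma(k)-\Gamma(1)\big)=(k-1)(1-c)-\lfloor kf\rfloor+h_k/k .$$
Since $qf<1$, we have $q\lfloor kf\rfloor\le k-1$. If $1-c>1/q$, the right side is therefore positive for every $k\ge2$, and Theorem 1 applies.

If $1-c<1/q$ and $n\ge(q+1)T$, the right side is negative at $k=q+1$. By Lemma 2, $\mathbf y(n,T,q+1)$ then beats replication for large $a$. ∎

### Proof of Theorem 4

Let $b=0,1,2$ in cases (a), (b), (c), respectively. Put $\kappa=a+1-b$ and $B=B_b$. We first show that
$$\kappa B(p)+(1-p)B'(p)\ge1.\tag{15}$$
For $b=2$, this follows from (1).

Let $b\le1$, so that $J_b$ is finite. If the union of two independent random sets fails to recover the object, then both sets fail. Hence $\alpha(p+(1-p)u)\le\alpha(p)\alpha(u)$. Integrating over $u$ gives
$$J_b-B(p)\le(1-p)B'(p)\,J_b .$$
Dividing by $J_b$ and using $1/J_b\le\kappa$ from Lemma 1 yields (15).

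Replication has $\alpha(p)=(1-p)^a$, and its function $B^*$ satisfies (15) with equality. Thus $(B-B^*)(1-p)^{-\kappa}$ is nondecreasing and vanishes at 0. So $B\ge B^*$. Finally,
$$\mathbb E[D]=\int_0^1Q'(p)\alpha(p)\,dp=\int_0^1\psi\,dB,\qquad \psi(p)=\frac1{\rho_b(Q(p))}.\tag{16}$$
The function $\psi$ is positive and nonincreasing, so it is a mixture of indicators of initial intervals. Therefore $B\ge B^*$ implies $\int\psi\,dB\ge\int\psi\,dB^*$. ∎

### Proof of Theorem 5

Define $b$ and $\psi$ as in (16). Now $\psi$ is nondecreasing. Consider any allocation with $\mathbb E[D]<\infty$, and let $\alpha_j$ be the fraction of $j$-sets that are not recovery sets. Then
$$J_b=\sum_j\alpha_jw_j,\qquad \mathbb E[D]=\sum_j\alpha_jw_j\psi_j,\qquad w_j=\binom nj\int_0^1p^j(1-p)^{n-j-b}dp,$$
where $\psi_j$ is the mean of $\psi$ under the $\mathrm{Beta}(j+1,n-j+1-b)$ distribution. The sums run over $j\le n-1$. When $b=2$, finiteness forces $\alpha_{n-1}=0$, and that term is omitted. The beta distributions increase stochastically with $j$, so $\psi_j$ is nondecreasing.

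Use stars for $\mathbf y(n,T,k)$. In cases (a) and (c), $\alpha_j^*$ is 1 for $j<k$ and 0 otherwise. In case (b), $\alpha^*=(1,\frac{n-1}n,0,\dots)$. In the three cases, respectively,
$$J_b^*=\frac k{n+1},\qquad\frac2n,\qquad\frac k{n-k}.$$
Each value attains the bound of Lemma 1, so $J_b\ge J_b^*$. In particular, some $\alpha_j$ with $j\ge k-1$ is positive, and so $\psi_{k-1}<\infty$. Omitting the terms with $\alpha_j=\alpha_j^*$, we have
$$\mathbb E[D]-\mathbb E[D^*]=\psi_{k-1}(J_b-J_b^*)+\sum_j(\alpha_j-\alpha_j^*)\,w_j\,(\psi_j-\psi_{k-1}).$$
Every term is nonnegative, since $\alpha_j^*=1$ for $j<k-1$ and $\alpha_j^*=0$ for $j>k-1$. This proves optimality.

In case (b) with $F$ not exponential, $\psi$ is nonconstant, so $\psi_j$ is strictly increasing while it is finite. Equality then forces $\alpha_j=\alpha_j^*$ for all $j$. So exactly one node holds at least a full unit, and every pair is a recovery set. For $n\ge4$, no symmetric allocation has both properties. ∎

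### Proof of Theorem 6

Put $h=\lceil T\rceil-1$, and choose $w\in(0,1)$ with $z=T-hw>1$. Give $h$ nodes the share $w$, and divide $z$ equally among the others.

Since $h<T$, we have $(1-w)/z<1/T$. Choose nondegenerate closed intervals
$$I_1\subset\big((1-w)/z,\ 1/T\big),\qquad I_2\subset(1/z,\ 1).$$
By the law of large numbers, as $n\to\infty$ our allocation has $\alpha(p)\le(1-p)^h+o(1)$ on $I_1$, and $\alpha(p)\to0$ on $I_2$.

Let $\varphi_1,\varphi_2$ be continuous probability densities on $[0,1]$ supported in $I_1,I_2$. Define $F$ by $Q(0)=0$ and
$$Q'(p)=\varepsilon e^{\beta p}+\varphi_1(p)+A\varphi_2(p).$$
This distribution is regular, with parameter $Q''(0)/Q'(0)=\beta$. For every fixed $A$, our allocation satisfies
$$\limsup_{n\to\infty}\mathbb E[D]\le\varepsilon e^{|\beta|}+(1-\min I_1)^h .$$

Now consider a symmetric allocation on $m$ nodes. Its shares are at most $T/m$. So there is an $m_0$, independent of $A$ and $n$, such that $m>m_0$ implies $\alpha\ge1-\varepsilon$ on $I_1$. In that case $\mathbb E[D]\ge1-\varepsilon$. For $m\le m_0$ we have $\alpha(p)\ge(1-p)^{m_0}$, and we choose $A$ large enough to make $\mathbb E[D]\ge1$. Taking $I_1$ close to $1/T$ and $\varepsilon$ small proves the first statement.

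For the second statement we use [11, Theorem 1.1]: *if $B_i$ are independent Bernoulli$(\pi)$ variables with $\pi\le1/3$, and $w_i>0$, then $\mathbb P[\sum_i w_iB_i\ge\pi\sum_i w_i]\ge\pi$.*

Let $2/3\le p<1/T$, and apply this to the nodes of a normalized allocation that have $U_i>p$. With probability at least $1-p$, we get $S_p\le pT<1$. Hence $\mathbb E[D]\ge(1-p)Q(p)$. Letting $p\uparrow1/T$ shows that the optimum is at least $(1-1/T)Q(1/T)$.

For equal shares on all $n$ nodes, $L$ has the $\mathrm{Beta}(\lceil n/T\rceil,\,n+1-\lceil n/T\rceil)$ distribution. It tends to $1/T$ in probability, and $\mathbb E[(1-L)^{-2/\epsilon}]$ is bounded for large $n$. Thus $Q(L)$ is uniformly integrable, and $\mathbb E[D]\to Q(1/T)$. The ratio therefore has upper limit at most $T/(T-1)$. ∎

## References

[1] D. Leong, A. G. Dimakis, and T. Ho, "Distributed storage allocations for optimal delay," arXiv:1106.2581, 2011.

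[2] D. Leong, A. G. Dimakis, and T. Ho, "Distributed storage allocations," *IEEE Trans. Inf. Theory*, 2012; arXiv:1011.5287.

[3] A. Chaintreau, P. Hui, J. Crowcroft, C. Diot, R. Gass, and J. Scott, "Impact of human mobility on opportunistic forwarding algorithms," *IEEE Trans. Mobile Comput.*, 2007.

[4] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," arXiv:1508.03599, 2015.

[5] P. Peng, E. Soljanin, and P. Whiting, "Diversity/parallelism trade-off in distributed systems with redundancy," arXiv:2010.02147, 2020.

[6] P. Peng, M. Noori, and E. Soljanin, "Distributed storage allocations for optimal service rates," arXiv:2102.04322, 2021.

[7] N. Alon and P. Frankl, "Families in which disjoint sets have large union," *Ann. New York Acad. Sci.*, 1989.

[8] P. Frankl and A. Kupavskii, "Families with no $s$ pairwise disjoint sets," *J. London Math. Soc.*, vol. 95, pp. 875–894, 2017.

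[9] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[10] T. Lando, I. Arab, and P. E. Oliveira, "Properties of increasing odds rate distributions with a statistical application," *J. Statist. Plann. Inference*, 2022.

[11] "A sharp bound for weighted Bernoulli sums at their means," arXiv:2612.17934, 2026.
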